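# Orbit Matrices: Almost Linear Evaluation under Any Permutation Symmetry of the Parents, after Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

A link matrix that is indifferent to all permutations of its $n$ binary parents can be evaluated in $O(n^2)$ operations. We consider matrices that are indifferent to an arbitrary group of permutations of $n$ parents with $q$ values each. Such a matrix has one free coefficient for each of the $N$ orbits of the group on assignments. For every fixed $\varepsilon>0$ we prove that, after preprocessing polynomial in $N$ and $b$, a matrix with $b$-bit coefficients can be evaluated exactly on arbitrary $b$-bit inputs in time $N^{1+\varepsilon}\,\mathrm{poly}(n,q,b)$. If $q\ge C(\varepsilon)$, or if every parent has more than $C(\varepsilon)\log N$ images under the group, the preprocessing is almost linear too, and evaluation takes $O(nqN^{1+\varepsilon})$ additions and multiplications. The exponent 1 cannot be lowered for straight-line programs, nor, under the OuMv$_k$ hypothesis, for algorithms with polynomial preprocessing. If symmetries may also negate parents, evaluation is #P-hard with $N=O(\sqrt n)$.

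Categories and Subject Descriptors: H.3.3 [**Information Storage and Retrieval**]: query formulation

General Terms: Algorithms; Theory

Additional Key Words and Phrases: Bayesian networks, lifted inference, link matrices, permutation groups, query operators.

## 1. INTRODUCTION

Greiff, Croft and Turtle [GCT99] looked for probabilistic query operators that are expressive and yet cheap enough to apply to every document in a collection. Their PIC matrices depend only on how many parents are true. This *parent indifference* has two effects. It reduces the number of coefficients from $2^n$ to $n+1$, and it reduces the cost of evaluation to $O(n)$ operations per coefficient.

Complete indifference is a strong requirement. A query may consist of interchangeable facets, each with its own interchangeable terms. The fields of a document may be interchangeable, provided that the evidence for all terms moves with them. Each such assumption is described by a group of permutations of the parents, and each reduces the number of coefficients. We ask whether the cost of evaluation always falls in proportion.

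There is reason for doubt. The probabilities supplied by a document have no symmetry, so the exponentially many assignments that share a coefficient may all have different probabilities.

We show that, once the operator has been compiled in polynomial time, the answer is yes for every permutation group, up to a factor $N^\varepsilon$ and a fixed polynomial in the size of the input. The main step is a structure theorem. All but $O(\log N)$ of the parents can be ordered so that eliminating them in turn never involves more than $N^{1+\varepsilon}$ cases. The remaining parents are few enough to be handled by tables.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 presents the algorithm, and Section 5 shows its limits. The two longer proofs are in the appendices.

## 2. LINK MATRICES AND SYMMETRY

### 2.1 Evaluation

Let $\Omega$ be a set of $n\ge1$ parents, each taking values in a set $\Sigma$ of size $q\ge2$. A link matrix gives a coefficient $\alpha(x)$ for every assignment $x\in\Sigma^\Omega$. If the parents are independent and parent $a$ has value $v$ with probability $p_a(v)$, the belief in the child is

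$$F(p)=\sum_{x\in\Sigma^\Omega}\alpha(x)\prod_{a\in\Omega}p_a(x_a).$$

We do not require the $p_a(v)$ to sum to 1. The weighted matrices of [GCT99] are therefore covered, by absorbing each weight into $p_a(\text{true})$.

### 2.2 Indifference to a Group

Let $G\le\mathrm{Sym}(\Omega)$. We call $\alpha$ an *orbit matrix* for $G$ if $\alpha(gx)=\alpha(x)$ for all $g\in G$ and all $x$. For a group $U$ permuting a set $Y$, let $N(U,Y)$ be the number of its orbits on $\Sigma^Y$. An orbit matrix has $N=N(G,\Omega)$ free coefficients. Note that $N\ge\max(n+1,q)$.

For binary parents, three examples are:

- complete indifference, with $N=n+1$;
- $k$ interchangeable facets of $m$ interchangeable terms, with $N=\binom{m+k}{k}$;
- two terms observed in $m$ interchangeable fields, with $N=\binom{m+3}{3}$.

### 2.3 Conventions

The group is given by at most $n^2$ generators, and the matrix by a polynomial-time procedure or oracle that returns $\alpha(x)$. Coefficients and inputs are integers of at most $b$ bits; fixed-point probabilities are handled by scaling. Algorithms are deterministic and run on a random access machine.

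The notation $\mathrm{poly}$ stands for a polynomial of absolute degree whose coefficients may depend on $\varepsilon$. Logarithms are to base 2. Orbits, group orders, pointwise stabilizers, block systems and stabilizers of blocks are computable in polynomial time [Ser03].

## 3. LIFTED INFERENCE

The use of symmetry in probabilistic computation is known as lifted inference. Bui, Huynh and de Salvo Braz [BHS12] treat fully exchangeable variables with distinct soft evidence. Rosenkrantz *et al.* [RMRV14] allow a constant number of classes of interchangeable parents.

Niepert and Van den Broeck [NV14] show that inference is polynomial in the number of classes of a sufficient statistic, provided that one can count the members of each class that agree with the evidence. They establish this for interchangeable tuples of bounded length. Holtzen, Millstein and Van den Broeck [HMV19] handle arbitrary automorphism groups with $nN$ calls to a graph isomorphism routine, but their evidence must be invariant under the group.

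For deterministic inputs, Clote and Kranakis [CK91] and Babai, Beals and Takácsi-Nagy [BBT92] relate the circuit complexity of invariant Boolean functions to $N$. No sum over assignments arises there.

Our analysis uses several known ideas. Babai and Pyber [BP94] showed that a group with few orbits on subsets has large alternating composition factors. We locate those factors by a theorem of Wielandt [Wie39]. Our treatment of interchangeable rows is related to that of Falque and Thiéry for infinite groups [FT20], and the test that finds the rows resembles Babai's test for affected points [Bab16].

The tables of Section 4.4 adapt polynomial evaluation methods from [KU11; BKW19; BGGKU22]. We claim no novelty for that technique.

## 4. ORBIT MATRICES AND THE ORBIT-EVAL ALGORITHM

### 4.1 The Main Result

THEOREM 4.1.1. *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that the following hold for all $n$, $q$, $G$, $b$ and every orbit matrix for $G$ with $b$-bit coefficients.*

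(a) *After preprocessing in time $N^{C}\mathrm{poly}(n,q,b)$, the value $F(p)$ at any $b$-bit input can be computed exactly in time $N^{1+\varepsilon}\mathrm{poly}(n,q,b)$.*

(b) *Suppose that $q\ge C$, or that every orbit of $G$ on $\Omega$ has more than $C\log N$ points. Then the preprocessing also takes time $N^{1+\varepsilon}\mathrm{poly}(n,q,b)$. It produces a straight-line program for $F$ with at most $4nqN^{1+\varepsilon}$ additions and multiplications.*

For large $n$, part (b) covers every family of transitive groups with $N=2^{o(n)}$.

### 4.2 The ORBIT-EVAL Algorithm

For $Y\subseteq\Omega$, let $G[Y]$ be the subgroup of $G$ that fixes every parent outside $Y$. Put $w(Y)=N(G[Y],Y)$. For disjoint sets, $G[Y\cup Y']$ contains $G[Y]\times G[Y']$, so

$$w(Y\cup Y')\le w(Y)\,w(Y').\tag{1}$$

The *width* of an ordered set is the largest value of $w$ on its prefixes. The order matters. In the third example of Section 2.2, proceeding field by field gives width $O(m^3)$, while proceeding term by term gives width at least $2^m$.

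Let $a_1,\dots,a_{n'}$ be distinct parents, with prefixes $Y_i=\{a_1,\dots,a_i\}$. Their *diagram* has one node at level $i$ for each orbit of $G[Y_i]$ on $\Sigma^{Y_i}$. If $o$ is the orbit of $x$, let $\mathrm{next}(o,v)$ be the orbit of $(x,v)$ at the following level. This is well defined, because $G[Y_i]$ is a subgroup of $G[Y_{i+1}]$ that fixes $a_{i+1}$.

LEMMA 4.2.1. *The diagram of an ordered set of width $w$, with a representative of each node, can be built in time $w\cdot\mathrm{poly}(n,q)$.*

PROOF. Suppose that levels $0,\dots,i$ are built. The group $G[Y_i]$ is the stabilizer of $a_{i+1}$ in $G[Y_{i+1}]$, so it has at most $n$ right cosets $G[Y_i]\tau$. The orbit of $y\in\Sigma^{Y_{i+1}}$ is the union of the $G[Y_i]$-orbits of the assignments $\tau y$.

Each of these smaller orbits is named by a pair: a node at level $i$, found by walking through the diagram, and a value for $a_{i+1}$. The least of these pairs identifies the orbit of $y$. We compute it for every extension of every representative at level $i$. □

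Let $S$ be the set of parents that were not ordered. For a node $o$ at the last level, with representative $x_o$, define

$$f_o(p)=\sum_{y\in\Sigma^S}\alpha(x_o,y)\prod_{a\in S}p_a(y_a).$$

This does not depend on the representative, since $G[Y_{n'}]$ fixes $S$ pointwise.

```
inputs:
  • the diagram of a_1, ..., a_n' and the polynomials f_o
  • the numbers p_a(v)
output:
  • F(p)

ORBIT-EVAL:
    for each node o at level n'
        val[o] ← f_o(p)
    for i = n', ..., 1
        for each node o at level i−1
            val[o] ← Σ_v  p_{a_i}(v) * val[next(o, v)]
    return val[the node at level 0]
```
Fig. 1. ORBIT-EVAL algorithm

By downward induction, for $o$ at level $i$ and any $x\in o$,

$$\mathrm{val}[o]=\sum_{y\in\Sigma^{\Omega\setminus Y_i}}\alpha(x,y)\prod_{a\notin Y_i}p_a(y_a).$$

The algorithm is therefore correct. For binary parents, $G=\mathrm{Sym}(\Omega)$ and $S=\emptyset$, it is the PIC-EVAL algorithm of [GCT99].

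### 4.3 Ordering the Parents

The following theorem is the core of the paper. It is proved in Appendix 1.

THEOREM 4.3.1. *For every $\varepsilon\in(0,1]$ there is a constant $C_0$ with the following property. Given $G$ and $q$, one can compute in time $N^{1+\varepsilon}\mathrm{poly}(n,q)$ a $G$-invariant set $S\subseteq\Omega$ and an ordering of $\Omega\setminus S$ such that:*

1. *the ordering has width at most $N^{1+\varepsilon}$;*
2. *$|S|\le C_0\log N$;*
3. *$S$ is empty if $q\ge C_0$.*

### 4.4 The Remaining Parents

Summing over the assignments to $S$ could cost a large power of $N$. The next lemma, proved in Appendix 2, moves that cost into the preprocessing.

LEMMA 4.4.1. *For every fixed $\delta>0$, a multilinear polynomial in $s$ variables with $b$-bit integer coefficients can be preprocessed in time $2^{O(s)}\mathrm{poly}(s,b)$. Its exact value at any point with $b$-bit integer coordinates can then be found in time $2^{\delta s}\mathrm{poly}(s,b)$.*

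PROOF OF THEOREM 4.1.1. Apply Theorem 4.3.1 with $\varepsilon/2$, build the diagram, and take $C\ge C_0$.

Under either hypothesis of (b), the invariant set $S$ is empty. Each $f_o$ is then a single coefficient, and Figure 1 is the required program.

For (a) we may suppose that $S\neq\emptyset$, so that $q<C_0$. Each $f_o$ is multilinear in $s=q|S|\le C_0^2\log N$ variables. Preprocess every $f_o$ by Lemma 4.4.1 with $\delta=\varepsilon/(2C_0^2)$. For a suitable $C$ this takes time $N^{C}\mathrm{poly}(n,q,b)$.

Each of the at most $N^{1+\varepsilon/2}$ values $f_o(p)$ now costs $N^{\varepsilon/2}\mathrm{poly}(n,q,b)$. The rest of ORBIT-EVAL performs $O(nqN^{1+\varepsilon/2})$ operations on integers of $O(n(b+\log q))$ bits. □

## 5. LIMITS

### 5.1 The Exponent

Consider a straight-line program with $L$ additions, subtractions and multiplications and arbitrary real constants. It contains at most $2L$ constants, and the coefficients of its output are polynomials in them. There are finitely many programs of each length, apart from the choice of constants. Hence, for every $G$, almost every real orbit matrix requires $L\ge N/2$. By this standard count, the exponent in part (b) cannot be taken below 1.

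For part (a) we use the OuMv$_k$ hypothesis of Jin and Xu [JX22]. A set $M\subseteq[L]^k$ is given. Then $L$ queries arrive one at a time, each asking whether a product set $U_1\times\dots\times U_k$ meets $M$. The hypothesis states that, for all fixed $k\ge2$ and $\delta>0$, total time $O(L^{k+1-\delta})$ is impossible.

PROPOSITION 5.1.1. *Under this hypothesis, the exponent $1+\varepsilon$ in Theorem 4.1.1(a) cannot be replaced by a constant below 1, even for binary parents.*

PROOF. Take $k$ classes of $m$ parents and $G=\mathrm{Sym}(m)^k$, so that $N=(m+1)^k$. An orbit matrix is an arbitrary $k$-linear form $\Lambda$, applied to the coefficient vectors of the polynomials $\prod_a(p_a(0)+p_a(1)z)$ of the $k$ classes. Let $\Lambda$ have $0/1$ entries.

Read a $0/1$ vector $u$ of length $m$ as a polynomial of degree less than $m$. Put $\Phi=\prod_{i=1}^m(z+i)$ and expand $u/\Phi=\sum_i r_i/(z+i)$. The $r_i$ are rational with denominator dividing $(m-1)!$, and

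$$\prod_i(z+i+\lambda r_i)=\Phi+\lambda u+O(\lambda^2).$$

Use either this product or $\Phi$ in each class. Inclusion–exclusion over the $2^k$ choices gives $\lambda^k(\Lambda(u_1,\dots,u_k)+O(\lambda))$, with implied constant $2^{O_k(m^3)}$. Inputs of $O_k(m^3)$ bits therefore determine the integer $\Lambda(u_1,\dots,u_k)$. With an exponent below 1 and a large fixed $k$, this takes time $O(m^{k-1})$.

Now cut $[L]^k$ into boxes of side $m=\lceil L^\gamma\rceil$, and let $\Lambda$ be the indicator of $M$ on each box. For small $\gamma>0$, preprocessing all boxes takes time $O(L^{k+1/2})$. Each query takes time $O(L^{k-\gamma})$, contrary to the hypothesis. □

### 5.2 Negated Parents

It is essential that symmetries move parents without changing their values.

PROPOSITION 5.2.1. *If symmetries may also negate binary parents, there are invariant matrices with $O(\sqrt n)$ orbits whose evaluation is #P-hard.*

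PROOF. Let the parents be the edges of the complete graph on $r$ vertices. Take the group generated by the vertex permutations and by negating the three edges of any triangle. Triangles span the cycle space, so the orbit of an edge set is determined by its number of vertices of odd degree. There are $\lfloor r/2\rfloor+1$ orbits.

Let $\alpha$ indicate that all degrees are even, and let edge $e$ be present with probability $p_e$. Then

$$F(p)=2^{-r}\sum_{U\subseteq[r]}\ \prod_{e\text{ leaving }U}(1-2p_e).$$

Set $p_e=(1-z)/2$ on the edges of a given graph and $p_e=0$ elsewhere. Interpolation in $z$ yields the number of maximum cuts of that graph, which is #P-hard to compute [JS93]. □

## 6. CONCLUSIONS

### 6.1 Efficiency

Under any permutation symmetry of the parents, the number of free coefficients bounds the cost per document of a compiled operator, almost linearly. A designer can choose the symmetry on modeling grounds, and the evaluation procedure is derived from its generators.

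### 6.2 Probabilistic Inference

We may also read $\alpha$ as an unnormalized $G$-invariant distribution and the $p_a$ as arbitrary likelihoods. Then $F(p)$ is the normalizing constant of the posterior, and $nq$ further evaluations give all posterior marginals. Theorem 4.1.1 thus applies to lifted inference with evidence that destroys all of the symmetry.

### 6.3 Future Work

Our constants are very large, and we report no experiments. Outside the cases of part (b), we obtain the almost linear bound only with tables of size $N^{C(\varepsilon)}$. We do not know whether binary parents always admit a complete ordering of width $N^{1+o(1)}$, which would make the tables unnecessary.

## APPENDIX

## 1. PROOF OF THEOREM 4.3.1

We start from the partition of $\Omega$ into single parents and repeatedly merge blocks, keeping the width of each large block close to its number of orbits. When no merge remains, we show that the group permuting the blocks is too small to reduce the number of orbits by much.

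Put $\eta=\varepsilon/10$. Let $D$ be a sufficiently large integer; every requirement placed on it below involves only $\eta$. Then define

$$n_0=2D\cdot2^{\log^2(2D)},\qquad c=n_0^2,\qquad m_1=2^{10c/\eta},\qquad \omega_1=c\,m_1\log^2m_1 .$$

*Notation 1.1.* For nonempty $B\subseteq\Omega$, let $G^B$ be the group induced on $B$ by its setwise stabilizer in $G$. It contains $G[B]$ as a normal subgroup. Put

$$V(B)=G^B/G[B],\qquad \omega(B)=\log N(G^B,B).$$

If $B$ is ordered, $\kappa(B)$ denotes the logarithm of its width. Clearly $\omega(B)\le\kappa(B)\le|B|\log q$. By (1), $\kappa$ is subadditive under concatenation.

The histogram of the values in an assignment is invariant under permutations, and assignments to $B$ have at least $1+|B|(q-1)$ histograms. Hence $\omega(B)\ge1$, $|B|\le 2^{\omega(B)}-1$ and $q\le2^{\omega(B)}$.

*Notation 1.2.* For a finite group $V$, let $\nu(V)$ be the maximum, over subgroups $U\le V$, of $\sum_T\log|T|$. The sum runs, with multiplicity, over the nonabelian composition factors $T$ of $U$ with $|T|>D!$.

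The function $\nu$ does not increase on passing to subgroups or quotients. It satisfies $\nu(V)\le\nu(V_0)+\nu(V/V_0)$ for $V_0\trianglelefteq V$. It is at most $\log|V|$, and it is either zero or greater than $\log D!$.

*Definition 1.3.* A $G$-invariant partition $\Pi$ of $\Omega$, with an ordering of each block, is *admissible* if every block $B$ satisfies:

- (A1) $\kappa(B)\le c\,\omega(B)$ and $\log|V(B)|\le c\,\omega(B)$;
- (A2) $\nu(V(B))\le\eta\,\omega(B)$;
- (A3) $\kappa(B)\le(1+2\eta)\,\omega(B)$ if $\omega(B)>\omega_1$.

The partition into single parents is admissible. The *weight* of a union of blocks is the sum of $\omega$ over those blocks. Weights are $G$-invariant.

*Definition 1.4.* A *pool* is a set $R$ divided into $m\ge2$ *rows* $R_1,\dots,R_m$, each a nonempty union of blocks, such that:

- (P1) every $g\in G$ either permutes the rows or maps $R$ to a set disjoint from $R$, and the elements of the first kind are transitive on the rows;
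- (P2) the common weight $t$ of the rows is at most $\log^2\max(m,D)$;
- (P3) if $m>D$, the group induced on the rows by $G[R]$ contains $\mathrm{Alt}(m)$.

To *merge* a pool is to make each of its images under $G$ into one block. The new block is ordered row by row, and within a row by concatenating the old blocks.

LEMMA 1.5. *Merging a pool in an admissible partition gives an admissible partition.*

PROOF. Images of pools are pools, so it suffices to verify (A1)–(A3) for $R$. Write

$$J=G^R,\qquad Z=G[R],\qquad H_i=G^{R_i},\qquad K_i=\prod_{B\subseteq R_i}G[B],$$

where $B$ runs over the old blocks. Let $E$ be the subgroup of $J$ that fixes every row setwise.

The groups $H_i/K_i$ are all isomorphic. Call this group $\bar H$ and its order $h$. A row contains at most $t$ blocks, and the kernel of $\bar H$ on these blocks embeds in the product of their groups $V(B)$. Therefore

$$\log h\le t\log t+ct,\qquad \nu(\bar H)\le t\log t+t.\tag{2}$$

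If $m\le m_1$, then $\omega(R)\le\kappa(R)\le cmt\le\omega_1$, so (A3) holds vacuously.

**The case $m\le2D$.** Here $|R|\le m2^t\le n_0$. Thus $\kappa(R)\le n_0\log q\le n_0\omega(R)$ and $\log|V(R)|\le n_0^2$, which gives (A1).

By (2), $\nu(\bar H)<\log D!$, so $\nu(\bar H)=0$. The group $EZ/Z$ is a quotient of $E/\prod K_i$, which embeds in $\bar H^m$. Hence $\nu(EZ/Z)=0$. The group $J/EZ$ has order at most $D!$ if $m\le D$, and at most 2 otherwise, by (P3). So $\nu(V(R))=0$, which gives (A2).

**The case $m>2D$** takes five steps.

*Step 1: elements that move few rows.* For $I\subseteq[m]$ let $Z_I=G[\bigcup_{i\in I}R_i]$. Put $r=\lceil m/2\rceil$. We claim that $Z_I$ induces a group containing $\mathrm{Alt}(I)$ whenever $|I|\ge r$.

For $I=[m]$ this is (P3). Suppose that it holds for some $I$ with $|I|>r$, and let $i\in I$. The stabilizer $U$ of $R_i$ in $Z_I$ induces at least $\mathrm{Alt}(I\setminus\{i\})$. The kernel of $U\to H_i/K_i$ is $K_i\times Z_{I\setminus\{i\}}$. Being normal in $U$, this kernel either induces at least $\mathrm{Alt}(I\setminus\{i\})$ or fixes every row.

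In the second case $\mathrm{Alt}(r)$ is a section of $\bar H$. Since $r>D$, we would have $\nu(\bar H)\ge\log(r!/2)$. This contradicts (2), because $t\le\log^2m$. The claim follows by downward induction.

*Step 2: rigid permutations of the rows.* Choose sets $I\ni2$ and $I'\ni3$ of size $r$ with $I\cap I'=\{1\}$. Choose $g\in Z_I$ with $gR_1=R_2$, and $g'\in Z_{I'}$ with $g'R_1=R_3$.

We use a classical commutator argument. Let $\tau$ exchange $a$ with $ga$ for each $a\in R_1$. Then $\tau$ agrees with $g$ on all rows indexed by $I'$, so $gg'g^{-1}=\tau g'\tau$. Consequently

$$\gamma=gg'g^{-1}g'^{-1}=\tau\cdot(g'\tau g'^{-1})=\prod_{a\in R_1}(a\ \ ga\ \ g'a).$$

For $i\ge4$ choose $g_i\in Z_{\{3,\dots,m\}}$ with $g_iR_3=R_i$. Identify $R_2$, $R_3$ and $R_i$ with $\Delta=R_1$ by means of $g$, $g'$ and $g_ig'$ respectively, so that $R=[m]\times\Delta$.

The elements $\gamma$ and $g_i\gamma g_i^{-1}$ now act as the cycles $(1\,2\,3)$ and $(1\,2\,i)$ on the first coordinate only. They generate a subgroup $A\le Z$ that acts as $\mathrm{Alt}(m)$ on the first coordinate only. Conjugation by $A$ shows that all the $H_i$ are identified with one group $H$, and all the $K_i$ with one group $K$.

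*Step 3: the group $V(R)$.* Elements of $E$ are tuples $e=(e_1,\dots,e_m)\in H^m$. Let

$$L=\{e_1:\ e\in E\cap Z_{\{1,2,3\}}\}.$$

Then $K\le L\le H$, and $L$ is normalized by the first coordinate of every element of $E$.

For $e\in E$ and $\sigma\in A$, the commutator $e\sigma e^{-1}\sigma^{-1}$ lies in $E\cap Z$ and has coordinates $e_ie_{\sigma^{-1}(i)}^{-1}$. We use this twice, together with the double transitivity of $A$.

- Taking for $\sigma$ a 3-cycle on $\{1,2,3\}$ shows that $e_ie_j^{-1}\in L$ for all $e\in E$ and all $i,j$.
- Taking $e\in E\cap Z_{\{1,2,3\}}$ and $\sigma=(1\,4)(5\,6)$ shows that $Z$ contains every *transfer*. A transfer is a tuple with some $l\in L$ in one row, $l^{-1}$ in another, and the identity elsewhere.

Let $Z_0\le Z$ be generated by $A$, $K^m$ and the transfers. Left multiplication by transfers brings any $e\in E$ to the form $(u',u,\dots,u)$ with $u=e_m$. Modulo $K^m$ there are at most $h^2$ such tuples. Since $EA$ has index at most 2 in $J$,

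$$|V(R)|\le|J:Z_0|\le2h^2.\tag{3}$$

Let $E_1=\{e\in E:e_1\in L\}$. It is normal in $E$, and $E/E_1$ is a section of $\bar H$. All coordinates of an element of $E_1$ lie in $L$, so transfers can concentrate it in any one row. Elements concentrated in different rows commute, so $E_1Z/Z$ is abelian. As $EZ$ has index at most 2 in $J$,

$$\nu(V(R))\le\nu(\bar H).\tag{4}$$

*Step 4: the width.* Let $M$ be the number of multisets of $m$ orbits of $L$ on $\Sigma^\Delta$. The group $Z_0$ preserves the multiset formed by the $L$-orbits of the rows of an assignment. By (3),

$$M\le N(Z_0,R)\le2h^2\,2^{\omega(R)}.$$

By (1) and (A1), every prefix of a row has $w\le2^{ct}$. Likewise $K$ has at most $2^{ct}$ orbits on $\Sigma^\Delta$.

Consider an assignment to the first $j\ge3$ rows. We normalize it by elements of $Z_{[j]}$. First use $A$ to sort the first $j-2$ rows by their $L$-orbits, exchanging rows $j-1$ and $j$ if parity requires it. Next use transfers with row $j$ to replace each of these $j-2$ rows by a fixed representative of its $L$-orbit. Finally reduce the last two rows modulo $K$.

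There are at most $M2^{2ct}$ outcomes. The same bound holds trivially for $j\le2$. Allowing for one incomplete row, and using (2),

$$\kappa(R)\le\log M+3ct\le\omega(R)+1+2t\log t+5ct.\tag{5}$$

*Step 5: the error terms.* Let $y+1$ be the number of histograms of a row. Then $y\ge|\Delta|(q-1)\ge|\Delta|\log q\ge t$. The multiset of row histograms is invariant under $J$, so

$$2^{\omega(R)}\ge\binom{m+y}{y}\ge(1+m/y)^y\ge(1+m/t)^t .$$

Since $1\le t\le\log^2m$ and $D$ is large, it follows that

$$\omega(R)\ge\tfrac12t\log m,\qquad 1+t+2t\log t\le\eta\,\omega(R).$$

Now (2) and (4) give (A2). From (2), (3) and (5),

$$\log|V(R)|\le\Big(\eta+\frac{4c}{\log m}\Big)\omega(R),\qquad \kappa(R)\le\Big(1+\eta+\frac{10c}{\log m}\Big)\omega(R).$$

These give (A1), because $\log m\ge20$ and $c\ge4$. They also give (A3) when $m>m_1$. □

To analyze a partition at which merging stops, we need to locate composition factors. An *atom* of a finite group is a subnormal subgroup that has exactly one maximal normal subgroup, with nonabelian quotient. That quotient is its *head*. Atoms are perfect. The next lemma is due to Wielandt [Wie39], and we include the short proof.

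LEMMA 1.6. *Let $U_0\trianglelefteq U$. The heads of the atoms of $U$ not contained in $U_0$ are, with multiplicity, the nonabelian composition factors of $U/U_0$.*

PROOF. The atoms of a subnormal subgroup are exactly the atoms of $U$ that it contains. By passing along a composition series, we may therefore assume that $T=U/U_0$ is simple. If $T$ is abelian, every atom lies in $U_0$.

Otherwise call a subnormal subgroup *full* if it maps onto $T$. All other subnormal subgroups lie in $U_0$.

The intersection of two full subgroups is full. To see this, take subnormal chains $(X_i)$ and $(X'_j)$ descending from $U$ to the two subgroups, and use induction on $i+j$. The groups $X_{i+1}\cap X'_j$ and $X_i\cap X'_{j+1}$ are normal in $X_i\cap X'_j$. Their commutator lies in $X_{i+1}\cap X'_{j+1}$ and maps onto $[T,T]=T$.

So there is a least full subgroup $X$. Its proper normal subgroups lie in $U_0$, so it is an atom with head $T$. Any other full subgroup $X'$ has two maximal normal subgroups, namely $X'\cap U_0$ and one that contains $X$. □

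*Notation 1.7.* Let $\Pi$ be admissible, with total weight $W$. For each orbit of $G$ on $\Pi$, choose a maximal chain of $G$-invariant partitions of that orbit. The parts, regarded as subsets of $\Omega$, form a forest whose leaves are the blocks.

An internal node $v$ has $d_v\ge2$ children of equal weight $t_v$. Its stabilizer $G_v$ induces a primitive group $P_v$ on them. Call $v$ *giant* if $d_v>D$ and $P_v\ge\mathrm{Alt}(d_v)$, and *ordinary* otherwise.

We test the following *candidates* for being pools:

- if $d_v\le D$, the rows are the children of $v$;
- if $v$ is giant with children $u_1,u_2,\dots$, row $i$ is the union of the blocks whose stabilizer in $G_v$ fixes $u_i$.

LEMMA 1.8. *If no candidate is a pool, then $\log N\ge(1-2\eta)W$.*

PROOF. Let $G^\Pi$ be the group induced on the blocks. The kernel of this action lies in $\prod_BG^B$, so it has at least $2^W$ orbits on assignments. Hence $N\ge2^W/|G^\Pi|$, and it suffices to show that $\log|G^\Pi|\le2\eta W$.

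*Budgets.* Give each internal node the budget

$$\beta(v)=(\log D)^{-1/2}\,t_v^{-1/4}\cdot d_vt_v .$$

On the path upward from a block, $t_v$ is at least 1 and at least doubles at each step. Since $d_vt_v$ is the weight of $v$,

$$\sum_v\beta(v)\le(\log D)^{-1/2}\,W\sum_{i\ge0}2^{-i/4}\le\eta W/2.\tag{6}$$

We will also use the following fact. If $t>\log^2\max(m,D)$ and $t\ge t_v$, then

$$\frac{\log m}{t}\le t^{-1/2}\le(\log D)^{-1/2}\,t_v^{-1/4}.\tag{7}$$

Every giant node has $\beta(v)\ge1$. Every ordinary node has $\log|P_v|\le\beta(v)$, for one of two reasons.

- If $d_v\le D$, its children satisfy (P1) and (P3), so (P2) fails. Then (7) gives $d_v\log d_v\le\beta(v)$.
- If $d_v>D$, we use Maróti's theorem that a primitive group of degree $d$ not containing $\mathrm{Alt}(d)$ has order less than $50\,d^{\sqrt d}$ [Mar02]. This theorem rests on the classification of finite simple groups.

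*Reduction to atoms.* Say that an atom of $G$ *acts at* $v$ if it fixes $v$ and moves one of its children. It is then also an atom of $G_v$. By Lemma 1.6, the heads of the atoms acting at $v$ are among the composition factors of $P_v$, counted with multiplicity. In particular, at most one atom acts at a giant node, and it induces $\mathrm{Alt}(d_v)$ there. Let $\mathcal X$ be the set of atoms that act at some giant node.

List the internal nodes as $v_1,v_2,\dots$, each before its descendants. Let $G_i$ be the subgroup fixing all children of $v_1,\dots,v_i$, with $G_0=G$. Then $G_{i-1}$ fixes $v_i$, and $G_i\trianglelefteq G_{i-1}$. Each quotient $G_{i-1}/G_i$ is thus a subnormal subgroup of $P_{v_i}$.

At a giant node this quotient is trivial, alternating or symmetric. In the last two cases Lemma 1.6 supplies a member of $\mathcal X$ that lies in $G_{i-1}$ but not in $G_i$. These atoms are distinct for distinct $i$. The orders of the quotients multiply to $|G^\Pi|$, so

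$$\log|G^\Pi|\le\sum_v\beta(v)+\sum_{X\in\mathcal X}\log|\mathrm{head}(X)|.\tag{8}$$

We divide $\mathcal X$ into three classes.

*Class 1: $X$ also acts at an ordinary node.* By Lemma 1.6 these atoms contribute at most $\sum_{v\text{ ordinary}}\beta(v)$.

*Class 2: $X$ fixes some block $B$ and has nontrivial image in $V(B)$.* Apply Lemma 1.6 to the map from the stabilizer of $B$ onto $V(B)$. The heads have order greater than $D!$, so these atoms contribute at most $\sum_B\nu(V(B))\le\eta W$.

*Class 3: all other $X$.* The nodes at which $X$ acts are all giant and have the same degree $m>D$. They are disjoint, since $X$ fixes each of them and fixes none of their children. Their union $R$ contains every block moved by $X$, because $X$ acts at the lowest ancestor of that block which it fixes.

Each of these actions factors through the head $\mathrm{Alt}(m)$. For $m\ge7$ all automorphisms of $\mathrm{Alt}(m)$ come from $\mathrm{Sym}(m)$, and distinct points have distinct stabilizers. Grouping the children by their stabilizers in $X$ therefore divides $R$ into $m$ rows, each containing one child of each node. Let $t$ be the weight of a row.

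We claim that $t>\log^2m$. Suppose not, so that (P2) holds and $t<m-1$.

To prove (P1), let $gR$ meet $R$. Some node at which $gXg^{-1}$ acts then meets some node at which $X$ acts, and one of these nodes contains the other. Both have weight at least $m$, while their children have weight at most $t<m$. So the two nodes coincide, and $gXg^{-1}=X$ by uniqueness. Thus $g$ permutes the rows. The group $X$ itself is transitive on them.

To prove (P3), note that $X$ fixes each block $B$ outside $R$. Since $X$ is not in Class 2, it acts on $B$ by elements of $G[B]$. Cancelling these elements shows that $G[R]$ induces every even permutation of the rows.

So $R$ is a pool. It is also the candidate of any node $v$ at which $X$ acts, as we now check. The stabilizer in $G_v$ of a block outside $R$ contains $X$, and so fixes no child of $v$. The stabilizer in $G_v$ of a block $B$ in row $i$ fixes that row by (P1), and so fixes the child $u_i$ lying in it. The stabilizer of $B$ in $X$ has index at most $t<m-1$ in the stabilizer of row $i$ in $X$. It therefore still induces $\mathrm{Alt}(m-1)$ on the other children, and fixes none of them.

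This contradicts the hypothesis of the lemma and proves the claim. The weight of $R$ is $mt$, so (7) gives

$$\log|\mathrm{head}(X)|\le mt\cdot\frac{\log m}{t}\le\sum_{v:\ X\text{ acts at }v}\beta(v).$$

Each giant node serves at most one atom. Class 3 therefore contributes at most $\sum_{v\text{ giant}}\beta(v)$.

Combining the three classes with (6) and (8) gives $\log|G^\Pi|\le2\sum_v\beta(v)+\eta W\le2\eta W$. □

PROOF OF THEOREM 4.3.1. Begin with the partition into single parents. While some candidate is a pool, merge it and rebuild the forest. There are fewer than $n$ merges. By Lemmas 1.5 and 1.8, the final partition is admissible and has $W\le\log N/(1-2\eta)$.

Let $S$ be the union of the blocks with $\omega(B)\le\omega_1$. This set is $G$-invariant. There are at most $W\le2\log N$ such blocks, each with fewer than $2^{\omega_1}$ parents, and there are none if $q>2^{\omega_1}$. Statements 2 and 3 follow with $C_0=2^{\omega_1+1}$.

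Order $\Omega\setminus S$ by concatenating the other blocks. By (1) and (A3), the logarithm of its width is at most

$$(1+2\eta)W\le\frac{1+2\eta}{1-2\eta}\log N\le(1+\varepsilon)\log N .$$

It remains to bound the time. The forest and the candidates are computable in polynomial time. To test (P1), we generate the images of the family of rows and stop if two distinct images overlap. At most $n$ images can be disjoint. Transitivity and (P3) are standard computations.

Testing (P2) requires the weights. For a new block $B$, we build its diagram and count the orbits of $G^B$ on the last level, which gives $2^{\omega(B)}$. The stabilizer of $B$ has index at most $n$ in $G$, so $2^{\omega(B)}\le nN$. By (A1) and (A3), the width of $B$ is at most $\max\big(2^{c\omega_1},(nN)^{1+2\eta}\big)$. Lemma 4.2.1 now gives the stated time. □

## 2. PROOF OF LEMMA 4.4.1

PROOF. Let $f$ be the polynomial and $a=(a_1,\dots,a_s)$ the query, with $s\ge1$. Choose an integer $k\ge2$ such that the binary entropy of $1/k$ is at most $\delta$.

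We have $|f(a)|\le2^{s+b+sb}$. By the prime number theorem for arithmetic progressions, the primes $\ell\equiv1\pmod k$ up to some bound $O_k(sb)$ have product greater than twice this number. By Chinese remaindering, it suffices to find $f(a)$ modulo each of these primes.

Fix $\ell$ and put $e=(\ell-1)/k$. Over $\mathbb F_\ell$ consider the curve with coordinates

$$\gamma_i(z)=\frac{(1+a_iz)^e-1}{ez},\qquad i=1,\dots,s .$$

Each $\gamma_i$ is a polynomial of degree less than $e$, and $\gamma(0)=a$. For $z_0\in\mathbb F_\ell\setminus\{0\}$, the element $(1+a_iz_0)^e$ is zero or a $k$-th root of unity. Thus $\gamma(z_0)$ lies in a grid of $(k+1)^s$ points that depends on $z_0$ but not on $a$.

During preprocessing we store the coefficients of the multilinear polynomial $f(u+y)$ in the variables $y$, for every $\ell$, every $z_0\ne0$ and every point $u$ of the corresponding grid. This takes time $2^{O_k(s)}\mathrm{poly}(s,b)$.

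To answer a query, let $r=\lceil s/k\rceil$ and $g(z)=f(\gamma(z))$. Then $\deg g<se\le(\ell-1)r$.

For each $z_0\ne0$, look up the expansion at $u=\gamma(z_0)$ and substitute $y=\gamma(z)-u$. Every $y_i$ is divisible by $z-z_0$, so only monomials of degree less than $r$ affect $g$ modulo $(z-z_0)^r$. Their number is at most

$$\sum_{j\le s/k}\binom sj\le2^{\delta s}.$$

We thus obtain $g$ modulo $\ell-1$ pairwise coprime polynomials of degree $r$. These residues determine $g$, and hence $g(0)=f(a)$ in $\mathbb F_\ell$. The total time is $2^{\delta s}\mathrm{poly}(s,b)$. □
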